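# Optimal Function Approximation with Spiked Random Networks: Neurons, Connections and Layers

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Gelenbe, Mao and Li proved that the bipolar and clamped forms of the random neural network (GNN) are universal approximators, and left aside the question of how small the approximating networks can be. We answer it, up to constant factors, for Hölder classes of every order. Consider feedforward networks with $N$ hidden neurons, $W$ connections and $L$ hidden layers, where $L_0\le L\le N\le W\le N^2$ and $L_0$ is an absolute constant. Connections may skip layers, and rates have unlimited precision. For every $\alpha>0$, the best worst-case uniform error of the steady-state output on the unit ball of $C^\alpha([0,1]^s)$ has the exact order $[WL\log(1+N/L)]^{-\alpha/s}$. The upper bound extends to every continuous function through its moduli of smoothness. With unrestricted depth the order is $(WN)^{-\alpha/s}$, or $N^{-3\alpha/s}$ if only neurons are counted, and stable recurrent networks do no better. With unrestricted depth the optimal order is also attained with bounded average potentials and, for nonnegative functions, by an ordinary GNN with one output neuron.

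***Index Terms*—** Approximation rates, lower bounds, random neural networks, spiked neural networks.

## I. INTRODUCTION

A universal approximation theorem guarantees that a family of neural networks can reproduce any continuous mapping as closely as desired. Such theorems are known for most of the standard models [1]. They do not say what a given accuracy costs. A network is built from neurons and connections arranged in layers, and one would like to know the smallest error that can be reached with given amounts of these three resources.

This paper studies that question for Gelenbe's random neural network, or GNN [2]. Its neurons have integer potentials and exchange excitatory and inhibitory spikes at random times, and its steady state has a product form. The model is much more constrained than a multilayer perceptron. Its weights are nonnegative, the weights leaving a neuron cannot add up to more than its firing rate, and the output is an average potential rather than a freely chosen linear combination of hidden values.

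Gelenbe, Mao and Li [3, Ths. 5 and 6] showed that two variants, the bipolar GNN (BGNN) and the clamped GNN (CGNN), approximate every continuous function on $[0,1]^s$ uniformly. They explicitly set aside the problem of minimal representations. They later proved that $s$ hidden layers suffice [4], and a further constructive proof of universality is reported by Yin [5, Sec. III]. We know of no published matching upper and lower bounds on the approximation error of this model. The construction of [3] assigns a subnetwork to each term of a polynomial. For a function of smoothness $\alpha$ and an error $\varepsilon$, Jackson's theorem supplies a polynomial with on the order of $\varepsilon^{-s/\alpha}$ terms, and the construction uses at least one neuron for each.

More is known for deterministic networks with signed weights. Deep ReLU networks with $W$ weights reach the optimal error $W^{-2\alpha/s}$ [6], [7]. For an activation function with a point of nonzero curvature, every exponent strictly below $2\alpha/s$ is obtained in [7, Th. 5.1]. Fully connected ReLU networks of width $O(n)$ and depth $O(L)$ reach $(n^2L^2\log n)^{-\alpha/s}$. This is due to Shen, Yang and Zhang [8] for $\alpha\le1$ and to Nagler [9] for all $\alpha$. These sharp results use the piecewise linearity of the ReLU, whereas a stable feedforward GNN computes a rational function.

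We show that the accuracy of a GNN with $N$ hidden neurons, $W$ connections and $L$ hidden layers is governed by

$$M=M(N,W,L)=WL\log_2(1+N/L).\tag{1}$$

Connections may skip layers, as they do in the constructions of [3], and the rates are real numbers of unlimited precision. Let $L_0\le L\le N\le W\le N^2$, where $L_0$ is an absolute constant. Our results are the following.

- For every $\alpha>0$, the best worst-case error of the feedforward BGNN or CGNN on the Hölder ball of order $\alpha$ lies between two constant multiples of $M^{-\alpha/s}$. The constants depend only on $s$ and $\alpha$.
- With unrestricted depth the order is $(WN)^{-\alpha/s}$, even if stable recurrent networks are admitted. The least number of neurons that guarantees error $\varepsilon$ is therefore of order $\varepsilon^{-s/(3\alpha)}$, the cube root of the count above.
- With unrestricted depth this order is attained with bounded average potentials. For nonnegative functions it needs neither negative neurons nor clamping.

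Several ideas in the proofs come from earlier work. Storing a block of data in one real parameter is the bit extraction method of [10], applied to approximation in [6]. It is carried out with a polynomial dynamical system in [7]. Storing high-order differences of a flattened array of Taylor coefficients appears in [9], and descends from Kolmogorov and Tikhomirov [11]. We combine it with the error feedback of sigma–delta quantization [12]. Reading a table of $\nu^2$ entries with $O(\nu)$ products is the device of Paterson and Stockmeyer [13]. The lower bounds count sign patterns, in the manner of [14], [15]. Our contribution is a purely polynomial decoder that is optimal in all three resources at once, its realization under the constraints of the GNN, and a matching bound that also covers recurrent networks.

Section II recalls the models. Section III constructs the approximating networks, with bounded potentials treated in Section III-A and lower bounds in Section III-B. Section IV contains conclusions.

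## II. THE GNN AND ITS EXTENSIONS

Neuron $j$ of a GNN has a nonnegative integer potential. An excitatory spike raises the potential by one, and an inhibitory spike lowers it by one unless it is zero. External spikes of the two kinds arrive in independent Poisson streams of rates $\Lambda_j$ and $\lambda_j$. While its potential is positive, neuron $i$ fires at rate $r_i>0$ and loses one unit at each firing. The spike goes to neuron $j$ as an excitation with probability $w^+_{ij}/r_i$, or as an inhibition with probability $w^-_{ij}/r_i$. Otherwise it leaves the network. Thus

$$w_{ij}^\pm\ge0,\qquad \sum_j\big(w^+_{ij}+w^-_{ij}\big)\le r_i.\tag{2}$$

The signal flow equations are

$$q_j=\min\left\{1,\ \frac{\Lambda_j+\sum_i q_iw^+_{ij}}{r_j+\lambda_j+\sum_i q_iw^-_{ij}}\right\}.\tag{3}$$

**Theorem 1 (Gelenbe [2]):** If (3) has a solution with all $q_j<1$, then $\prod_j(1-q_j)q_j^{k_j}$ is a stationary distribution of the vector $(k_j)$ of potentials.

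Hence $q_j$ is the probability that neuron $j$ is excited, and its average potential is

$$A_j=\frac{q_j}{1-q_j}.$$

### A. The Bipolar and Clamped GNN

The BGNN [16] also contains negative neurons. These accumulate negative signals, which positive signals cancel, and their average potential is $-A_j$. For either polarity, the numerator of the flow equation is the arrival rate of the signals that the neuron accumulates. The equations therefore always have the form

$$q_j=\min\left\{1,\ \frac{a_j+\sum_i a_{ij}q_i}{b_j+\sum_i b_{ij}q_i}\right\},\qquad a_j,a_{ij},b_{ij}\ge0,\quad b_j>0.\tag{4}$$

A *connection* is an ordered pair $(i,j)$ with $a_{ij}+b_{ij}>0$.

As in [3], the output of a BGNN is the sum $y=A_{O,+}-A_{O,-}$ of the average potentials of one positive and one negative output neuron. The output of a CGNN is a clamping constant plus the average potentials of at most two positive output neurons. Both are special cases of

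$$y=c+\sum_O\pm A_O,\tag{5}$$

where the sum has one or two terms. Our lower bounds hold for every output of the form (5).

## III. FEEDFORWARD GNN MODELS OF OPTIMAL SIZE

Let $I=[0,1]^s$, and let $\|\cdot\|$ be the supremum norm on $I$. A network with input $X=(x_1,\dots,x_s)\in I$ is arranged as follows.

- There are $s$ input neurons, which receive no connections. The $k$th has $\Lambda=x_k$, $\lambda=0$ and $r=1$, so that $q=x_k$. (Taking $r=2$ avoids saturation at $x_k=1$ and changes nothing below.)
- There are one or two output neurons. All other neurons are *hidden*.
- The network is *stable* if, for every $X\in I$, its flow equations have exactly one solution, and $q_j<1$ at all hidden and output neurons.
- It is *feedforward with $L$ hidden layers* if the hidden neurons can be placed in layers $1,\dots,L$ so that every connection goes from a lower to a higher layer. The inputs form layer $0$ and the outputs layer $L+1$.

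For an integer $p\ge1$, the $p$th modulus of smoothness of $f\in C(I)$ is

$$\omega_p(f,h)=\sup\left\{\Big|\sum_{k=0}^p(-1)^k\binom pk f(X+ke)\Big| : |e|\le h,\ X,\,X+pe\in I\right\}.$$

It satisfies $\omega_p(f,th)\le(1+t)^p\omega_p(f,h)$. We fix $s$ and $p$. Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on $s$ and $p$. An *absolute* constant depends on neither.

We write $T_n$ for the Chebyshev polynomial, $T_n(\cos\phi)=\cos n\phi$, and use the following classical facts [17]. A polynomial of degree $n\ge1$ bounded by $1$ on $[-1,1]$ has coefficients of size $2^{O(n)}$, and its derivative there is at most $n^2$ in modulus (Markov's inequality). A trigonometric polynomial of period $1$ and degree $n$, bounded by $1$, has derivative at most $2\pi n$ in modulus (Bernstein's inequality).

The first two lemmas reduce the design of a GNN to that of an algebraic circuit. We say that a neuron *carries* a continuous function $g\ge0$ on $I$ if $q=\kappa g$ for some constant $\kappa>0$. Networks are built one neuron at a time, with the bound on the sum in (2) kept strict.

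**Lemma 1:** Suppose that some neurons of a feedforward GNN carry $g_1,\dots,g_m$.

(a) Let $a_i,b_i\ge0$ and $b_0>0$. One can append a neuron with $q\le1/2$, connected only to these neurons, which carries
$$g=\frac{a_0+\sum_i a_ig_i}{b_0+\sum_i b_ig_i}.$$

(b) One can append an output neuron, with one connection, whose average potential is $g_1$.

*Proof:* Let $q_i=\kappa_ig_i$, and choose $\kappa>0$ with $\kappa\|g\|\le1/2$. Give the new neuron the parameters

$$\Lambda=t\kappa a_0,\quad \lambda=0,\quad r=tb_0,\quad w_i^+=t\kappa a_i/\kappa_i,\quad w_i^-=tb_i/\kappa_i.$$

Then $q=\kappa g$ for every $t>0$, and (2) stays strict when $t$ is small. The equations of the earlier neurons do not change. For (b), use the same parameters with $g=g_1/(1+g_1)$ and $\kappa=1$. ∎

A *circuit* is a finite sequence of gates, each acting on inputs or on values computed earlier. There are two kinds of gate, both with arbitrary real coefficients.

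- An *affine gate* forms an affine combination of $m$ values. It has size $1$ and $m$ wires.
- A *bank* of degree $n\ge1$ with $k$ outputs applies $k$ polynomials of degree at most $n$ to a single value. It has size $n+k$ and $n(k+1)$ wires.

Size and wires are summed over the gates. The depth is the largest number of gates on a directed path.

**Lemma 2:** Suppose that a circuit of size $S$, with $S'$ wires and depth $D$, computes $F(X)$, and let $\eta>0$. There is a feedforward GNN with at most $S$ hidden neurons, $S'$ connections and $2D$ hidden layers in which some neuron carries $H+\tilde F$, where $H\ge0$ is a constant and $\|\tilde F-F\|\le\eta$.

*Proof:* Say that a neuron *holds* $u$ if it carries $H+u$ for some constant $H\ge0$. The input neurons hold the $x_k$. We show that each gate can be applied to held functions with arbitrarily small error.

An affine combination $u$ of held functions can be written as $P_1-P_2$, where $P_1$ and $P_2$ are nonnegative combinations of $1$ and the carried functions. By Lemma 1, for any $H>0$ one new neuron can carry

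$$H\,\frac{H+P_1}{H+P_2}=H+\frac{H}{H+P_2}\,u.$$

The function it holds tends uniformly to $u$ as $H\to\infty$.

For a bank of degree $n$, let $g$ be the function carried by the neuron that holds the argument. Append $n$ neurons carrying $1/(1+itg)$ for $1\le i\le n$, where $t>0$. We recover powers by finite differences, a standard device [1]. For $0\le l\le n$,

$$\frac1{l!\,t^l}\sum_{i=0}^l\binom li\frac{(-1)^i}{1+itg}=\frac{g^l}{\prod_{i=1}^l(1+itg)},$$

and this tends uniformly to $g^l$ as $t\to0$. Each of the $k$ outputs of the bank is a polynomial in $g$ of degree at most $n$. For small $t$ it is therefore as close as we wish to an affine combination of the $n$ new functions. Apply the affine step to each output. In all, the bank takes $n+k$ neurons, $n(k+1)$ connections and two layers.

Now implement every gate with error at most $\delta$ on the arguments that it actually receives. The gates are continuous, so by induction every held function converges uniformly to the corresponding value of the circuit as $\delta\to0$. ∎

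Until the end of Lemma 7, fix integers $1\le L\le N\le W\le N^2$ with $N\ge2$. We call a circuit *short* if it has the following properties.

1. Its size is $O(N)$, it has $O(W)$ wires, and its depth is bounded by an absolute constant.
2. The coefficients of its affine gates and of its polynomials are at most $2^{O(N)}$ in modulus.
3. All its banks have degree $O(1)$, except for $O(1)$ *large* banks, whose arguments stay in $[-2,2]$.

Properties 2 and 3 are needed only in Section III-A. Shortness is preserved when $O(1)$ circuits are placed in parallel, or an absolutely bounded number in series.

The polynomials of degree at most $d$ in $m$ variables are spanned by the $d$th powers of finitely many fixed affine forms. Hence *a polynomial of degree $O(1)$ in $O(1)$ values costs size $O(1)$, $O(1)$ wires and depth three*. The coefficients of these gates are $2^{O(N)}$ if those of the polynomial are. This covers, in particular, products of $O(1)$ values.

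Call a function on $I$ *cheap* if, for each fixed $\Gamma>0$, a short circuit computes it with uniform error at most $2^{-\Gamma N}$. The constants in $O(\cdot)$ may here depend on $\Gamma$, but the depth may not. An affine combination of $O(1)$ cheap functions with coefficients of size $N^{O(1)}$ is cheap. The next lemma supplies the periodic functions that we need.

**Lemma 3:** Let $g$ be cheap with $\|g\|=O(N^3)$. Let $S$ be a real trigonometric polynomial of period $1$ whose degree and supremum norm are $O(N)$. Then $S\circ g$ is cheap.

*Proof:* Let $\delta=2^{-\Gamma'N}$, and compute $\tilde g$ within $\delta$ of $g$. Choose $R=O(N^3)$ with $\|\tilde g\|\le R-1$, and put $\Omega=2\pi R/N^2=O(N)$. Then

$$\cos2\pi\tilde g=T_N\big(T_N(\cos\Omega u)\big),\qquad u=\tilde g/R\in[-1,1].$$

The Taylor polynomial of $\cos\Omega u$ of degree $n-1$ has error at most $(e\Omega/n)^n$ on $[-1,1]$. This is at most $\delta$ for some $n=O(N)$. Its coefficients are at most $e^\Omega$, and after division by $1+\delta$ its values lie in $[-1,1]$. Three large banks thus compute a value in $[-1,1]$ that is within $2N^4\delta$ of $\cos2\pi\tilde g$. Replacing $\tilde g$ by $\tilde g-1/4$ gives the sine.

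Write $S(z)=U(\cos2\pi z)+\sin(2\pi z)V(\cos2\pi z)$, where $U$ and $V$ are polynomials of degree $O(N)$. The Fourier coefficients of $S$ are $O(N)$, and $|\sin k\phi|\le k|\sin\phi|$. So $U$ and $V$ are bounded by $N^{O(1)}$ on $[-1,1]$. They therefore have coefficients $2^{O(N)}$ and Lipschitz constants $N^{O(1)}$ there. One more large bank, a product and a sum give $S\circ g$ with error $N^{O(1)}\delta$. It remains to take $\Gamma'$ large enough. ∎

We next describe how one real number can store a long smooth sequence. Put

$$Q=2^{p+4},\qquad \Phi=\tfrac12T_Q,\qquad m_0=\lceil\log_Q(1+N/L)\rceil,$$

$$\mu=\lfloor\sqrt{Lm_0}\rfloor,\qquad B=\mu^2,\qquad \nu=\lfloor\sqrt W\rfloor.$$

Then $B=O(N)$ and $\nu\le N$, and

$$\frac{M}{16(p+4)}\le B\nu^2=O(N^3).\tag{6}$$

Let $\Phi^i$ denote the $i$th iterate of $\Phi$. The *orbit circuit* computes $\Phi^i(\theta)$ for $0\le i<B$ from $\theta$, in at most $L$ stages. Each stage obtains the next $m_0$ iterates from the latest one, using single-output banks of degrees $Q,Q^2,\dots,Q^{m_0}$. Since $Q^{m_0}\le Q(1+N/L)$, the orbit circuit has size $O(N)$, $O(N)$ wires and depth at most $L$.

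For a sequence $(v_b)$ we write $\nabla v_b=v_b-v_{b+1}$.

**Lemma 4:** Let $\varepsilon>0$, and let $v_0,\dots,v_{B+p-1}$ satisfy $|\nabla^pv_b|\le\varepsilon$ for $0\le b<B$. Let $R$ be the polynomial of degree less than $p$ with $R(b)=v_b$ for $B\le b<B+p$. There is a $\theta\in[-\frac12,\frac12]$ such that, with $z_i=\Phi^i(\theta)$, the numbers

$$\tilde v_b=R(b)+2^{p+2}\varepsilon\sum_{i=b}^{B-1}\binom{i-b+p-1}{p-1}z_i\tag{7}$$

satisfy $|v_b-\tilde v_b|\le\varepsilon$ for $0\le b<B$.

*Proof:* Let $|z'|\le1/2$ and $|\zeta|\le1/4$. The angle $\arccos\zeta$ lies in some interval $[k\pi/Q,(k+1)\pi/Q]$, on which $\cos Q\phi$ takes every value in $[-1,1]$. Hence there is a $z$ with

$$\Phi(z)=z',\qquad |z-\zeta|\le\pi/Q\le2^{-p-2}.\tag{8}$$

In particular $|z|\le1/2$.

Regard the $z_i$ as unknowns, and put $e_b=v_b-\tilde v_b$. For $B\le b<B+p$ the sum in (7) is empty, so $e_b=0$. Pascal's rule gives $\nabla^p\tilde v_b=2^{p+2}\varepsilon z_b$ for $b<B$. Therefore

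$$e_b=2^{p+2}\varepsilon\,(\zeta_b-z_b),\qquad 
\zeta_b=\frac{\nabla^pv_b-\sum_{k=1}^p(-1)^k\binom pk e_{b+k}}{2^{p+2}\varepsilon}.$$

Start from $z_B=0$ and choose $z_{B-1},\dots,z_0$ in that order. The number $\zeta_b$ depends only on earlier choices. If $|e_{b+k}|\le\varepsilon$ for $1\le k\le p$, then $|\zeta_b|\le1/4$. Applying (8) with $z'=z_{b+1}$ and $\zeta=\zeta_b$ gives a $z_b$ with $\Phi(z_b)=z_{b+1}$ and $|e_b|\le\varepsilon$. Finally take $\theta=z_0$. ∎

We shall keep $\nu^2$ such numbers $\theta$ in a table. Let $(n_1,n_2,n_3,n_4)=(\mu,\mu,\nu,\nu)$. Each integer $0\le t<B\nu^2$ has a unique expansion

$$t=b+B(d_3+\nu d_4),\qquad b=d_1+\mu d_2,\qquad 0\le d_l<n_l.$$

Let $\xi_{n,d}=\cos\frac{(2d+1)\pi}{2n}$ for $0\le d<n$. The *address* of $t$ is

$$\mathbf a(t)=\big(\xi_{n_1,d_1},\dots,\xi_{n_4,d_4},\,b/B\big)\in[-1,1]^5.$$

**Lemma 5:** Let $0<\varepsilon\le1$, and let $(v_t)_{t\ge0}$ satisfy $|v_t|\le1$ and $|\nabla^pv_t|\le\varepsilon$. There is a polynomial $G$ on $[-1,1]^5$ with the following properties.

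(a) $|G(\mathbf a(t))-v_t|\le\varepsilon$ for all integers $0\le t<B\nu^2$.

(b) On $[-1,1]^5$, $G$ is bounded by $N^{O(1)}$ and has Lipschitz constant $2^{O(N)}$.

(c) $G$ is computed by a short circuit, then an orbit circuit started at a value in $[-\frac12,\frac12]$, then a second short circuit that may use all earlier values.

*Proof:* We use the Hermite–Fejér polynomials [17, Ch. 3]

$$h_{n,d}(z)=(1-z\,\xi_{n,d})\left(\frac{T_n(z)}{n(z-\xi_{n,d})}\right)^2,\qquad 0\le d<n.$$

They have degree less than $2n$, are nonnegative on $[-1,1]$, and sum to $1$. Moreover $h_{n,d}(\xi_{n,d'})$ equals $1$ if $d=d'$ and $0$ otherwise.

Apply Lemma 4 to the part of the sequence that starts at $t=B(d+\nu d')$, for each $0\le d,d'<\nu$. This gives a number $\theta_{dd'}$ and a polynomial $\sum_{k<p}R_{dd'k}b^k$. By Lagrange's formula, $R_{dd'k}=O(B^{p-1})$. For $u=(u_1,\dots,u_5)\in[-1,1]^5$ put

$$\theta(u)=\sum_{d'<\nu}h_{\nu,d'}(u_4)\Big(\sum_{d<\nu}\theta_{dd'}\,h_{\nu,d}(u_3)\Big),$$

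and define $R_k(u)$ in the same way from the $R_{dd'k}$. These are convex combinations, so $|\theta(u)|\le1/2$ and $R_k(u)=O(B^{p-1})$. They require two large banks, $O(\nu)$ affine gates with $\nu$ arguments each, and $O(\nu)$ products. The size is $O(\nu)=O(N)$, and there are $O(\nu^2)=O(W)$ wires.

For $i=i_1+\mu i_2$ with $0\le i_1,i_2<\mu$, put

$$\sigma_i(u)=\sum_{d<i_2}h_{\mu,d}(u_2)+h_{\mu,i_2}(u_2)\sum_{d\le i_1}h_{\mu,d}(u_1).$$

Then $0\le\sigma_i\le1$. At $u=\mathbf a(t)$, $\sigma_i$ equals $1$ if $b\le i$ and $0$ otherwise. The univariate polynomials that occur here, for all $i$ together, come from two large banks with $O(\mu)$ outputs and $O(\mu^2)=O(N)$ wires. Define

$$G(u)=\sum_{k<p}R_k(u)(Bu_5)^k+2^{p+2}\varepsilon\sum_{i<B}\sigma_i(u)\binom{i-Bu_5+p-1}{p-1}\Phi^i(\theta(u)),$$

where the binomial coefficient is read as a polynomial in its upper argument.

At $u=\mathbf a(t)$ this is (7) for the block containing $t$, which proves (a). Each of the $B+p$ summands is a polynomial of degree $O(1)$, with coefficients of size $N^{O(1)}$, in at most five values already computed. This proves (c). Finally, $G$ is bounded by $N^{O(1)}$ on $[-1,1]^5$, and its degree is $O(\nu Q^B+\mu)=2^{O(N)}$. Markov's inequality in each variable gives (b). ∎

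Call a circuit *standard* if it consists of a short circuit, then $O(1)$ orbit circuits in parallel, each started at a value in $[-\frac12,\frac12]$, and then a second short circuit that may use all earlier values. A standard circuit has size $O(N)$, $O(W)$ wires and depth at most $L+D_0$, where $D_0\ge1$ is an absolute integer constant.

Let $\mathcal U$ be the set of functions on $\mathbb R^s$ that vanish outside $[-1,2]^s$ and whose partial derivatives of orders $0,\dots,p-1$ are bounded by $1$ and $1$-Lipschitz. The next lemma turns the table into a uniform approximation.

**Lemma 6:** For every $g\in\mathcal U$, some standard circuit computes a polynomial $F$ with $\|g-F\|=O(M^{-p/s})$.

*Proof:* Let $K=\lfloor(B\nu^2)^{1/s}/5\rfloor$ and $J=5K$. If $K<2p$, then $M=O(1)$ by (6), and $F=0$ will do. Assume that $K\ge2p$. By (6) it suffices to obtain an error $O(K^{-p})$. Since $K^s=O(N^3)$, every quantity that is exponentially small in $N$ is $O(K^{-p})$.

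*Step 1: the sequences.* For $j\in\{0,\dots,J-1\}^s$ put

$$X_j=j/K-(2,\dots,2),\qquad t(j)=\sum_{k=1}^sJ^{k-1}j_k<B\nu^2.$$

For each multi-index $\gamma$ with $|\gamma|<p$, define

$$v^\gamma_{t(j)}=K^{-|\gamma|}\,\partial^\gamma g(X_j)/\gamma!,\qquad v_t^\gamma=0\ \text{ for }t\ge J^s.$$

Consider $p+1$ consecutive indices. If they belong to one row of the grid in the first coordinate direction, the $p$th difference is at most $K^{-|\gamma|}\,2^{|\gamma|}K^{-(p-|\gamma|)}$ in modulus. Otherwise each of them either is at least $J^s$, or has $j_1<p$ or $j_1\ge J-p$. All $p+1$ entries then vanish, because $K\ge p$ and $g$ is supported in $[-1,2]^s$. So Lemma 5 applies with $\varepsilon=(2/K)^p$, and gives polynomials $G_\gamma$.

*Step 2: addresses of real numbers.* The Fejér kernel
$$\mathcal F_n(z)=\left(\frac{\sin\pi nz}{n\sin\pi z}\right)^2$$
is a nonnegative trigonometric polynomial of degree $n-1$. Its translates by $d/n$, $0\le d<n$, sum to $1$. It equals $1$ at the integers and vanishes at the other multiples of $1/n$. For real $t$, set $t_1=t$ and, for $l=1,\dots,4$,

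$$d_l=\sum_{d<n_l}d\,\mathcal F_{n_l}\Big(\frac{t_l-d}{n_l}\Big),\qquad 
u_l=\sum_{d<n_l}\xi_{n_l,d}\,\mathcal F_{n_l}\Big(\frac{t_l-d}{n_l}\Big),\qquad 
t_{l+1}=\frac{t_l-d_l}{n_l}.$$

Put $u_5=(d_1+\mu d_2)/B$. For integers $0\le t<B\nu^2$, these formulas return the digits and the address of $t$. They therefore extend $\mathbf a$ to a map $\mathbb R\to[-1,1]^5$. Its Lipschitz constant is $N^{O(1)}$ by Bernstein's inequality.

*Step 3: rounding and windows.* Let $n=\Gamma N$, where the integer constant $\Gamma\ge1$ will be fixed in Step 4. In the series $\arcsin z=\sum_{l\ge0}c_lz^{2l+1}$ we have $0<c_l\le1$ and $\sum_l c_l=\pi/2$. Put

$$\rho(z)=\frac1{2\pi}\sum_{l<n}c_l\sin^{2l+1}(2\pi z).$$

Then $|\rho|\le1/4$. If $z$ is within $1/12$ of an integer $i$, then $|\sin2\pi z|\le1/2$, and so

$$|\rho(z)-(z-i)|\le4^{-n}.\tag{9}$$

Put also

$$\chi(z)=\int_{-1/24}^{1/24}\cos^{2n}\pi(z-z')\,dz'\Big/\int_0^1\cos^{2n}\pi z'\,dz'.$$

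This is a nonnegative trigonometric polynomial of degree at most $n$, and $\sum_{l=0}^{11}\chi(z-l/12)=1$. The denominator equals $4^{-n}\binom{2n}n\ge1/(2n+1)$. Hence

$$\chi(z)\le(2n+1)\cos^{2n}(\pi/24)\quad\text{whenever }\operatorname{dist}(z,\mathbb Z)>1/12.\tag{10}$$

*Step 4: the approximation.* For each shift $\tau\in\{0,\frac1{12},\dots,\frac{11}{12}\}^s$, define the following functions of $X\in I$:

$$Z_{\tau,k}=K(x_k+2)-\tau_k,\qquad Y_{\tau,k}=\tau_k+\rho(Z_{\tau,k}),\qquad 
t_\tau=\sum_{k=1}^sJ^{k-1}\big(Z_{\tau,k}-\rho(Z_{\tau,k})\big).$$

Set

$$F^*=\sum_\tau\Big(\prod_{k=1}^s\chi(Z_{\tau,k})\Big)\sum_{|\gamma|<p}G_\gamma\big(\mathbf a(t_\tau)\big)\,Y_\tau^\gamma.\tag{11}$$

The products in (11) are nonnegative and sum to $1$. Fix $X$ and $\tau$.

Suppose first that each $Z_{\tau,k}$ is within $1/12$ of an integer $j_k$. Then $2K-1\le j_k\le3K$, so $X_j$ is a grid point. By (9), each coordinate of $Y_\tau$ is within $4^{-n}$ of the corresponding coordinate of $K(X-X_j)\in[-1,1]^s$, and $|t_\tau-t(j)|=O(N^34^{-n})$. Lemma 5 and Step 2 give

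$$\big|G_\gamma(\mathbf a(t_\tau))-v^\gamma_{t(j)}\big|\le\varepsilon+2^{O(N)}4^{-n}.$$

The constant in $O(N)$ does not depend on $\Gamma$, so we can fix $\Gamma$ to make the last term at most $2^{-N}$. The inner sum in (11) is then within $O(K^{-p})$ of the Taylor polynomial of $g$ about $X_j$, and hence within $O(K^{-p})$ of $g(X)$.

In the remaining case, the product in (11) is exponentially small by (10), while the inner sum is bounded by $N^{O(1)}$ by Lemma 5(b). It follows that $\|F^*-g\|=O(K^{-p})$.

*Step 5: the circuit.* By Lemma 3, the functions $\chi(Z_{\tau,k})$, $Y_{\tau,k}$ and $t_\tau$ are cheap. Since $\|t_\tau\|=O(N^3)$, four more rounds of Lemma 3 show that the components of $\mathbf a(t_\tau)$ are cheap. Compute these $O(1)$ functions with error $\delta=2^{-\Gamma'N}$, and divide the address components by $1+\delta$ so that they stay in $[-1,1]$. Substituting the results into (11) defines $F$.

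By Lemma 5(b), $\|F-F^*\|\le2^{-N}$ for a large enough constant $\Gamma'$. There are $O(1)$ pairs $(\tau,\gamma)$, and the final combination is a polynomial of degree $O(1)$ in $O(1)$ values. By Lemma 5(c), the circuit is standard. ∎

A smoothing argument extends this to all continuous functions.

**Lemma 7:** Let $f\in C(I)$ with $\|f\|\le1$, and let $0<\eta\le1$. Some standard circuit computes a polynomial $F$ with
$$\|f-F\|\le C\,\omega_p(f,M^{-1/s})+\eta.$$

*Proof:* Let $|g|_p$ be the largest essential supremum on $I$ of a partial derivative of $g$ of order $p$. The theorem of Johnen and Scherer [18] gives, for $0<h\le1$,

$$\inf_{g_0\in W^p_\infty(I)}\big(\|f-g_0\|+h^p|g_0|_p\big)\le C\omega_p(f,h).$$

Take $h=M^{-1/s}$, and choose $g_0$ within $\eta'\le1$ of the infimum. Let $g_1$ be its Taylor polynomial of degree $p-1$ at the center of $I$. The $W^p_\infty(I)$ norm of $g_0-g_1$ is $O(|g_0|_p)$. There is a bounded extension operator $W^p_\infty(I)\to W^p_\infty(\mathbb R^s)$ [19, Ch. VI, Th. 5]. Extending and multiplying by a fixed cutoff function, we obtain

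$$g_0=g_1+R_0\,g\ \text{ on }I,\qquad g\in\mathcal U,\qquad R_0=O(|g_0|_p).$$

Let $F_0$ approximate $g$ as in Lemma 6, and put $F=g_1+R_0F_0$. Then $\|f-F\|\le\|f-g_0\|+O(h^p|g_0|_p)$, which gives the claimed bound when $\eta'$ is small.

Since $\omega_p(f,h)\le2^p$, we have $\|g_0\|=O(1)$ and $|g_0|_p\le N^{O(1)}$. So $R_0$ and the coefficients of $g_1$ are of size $N^{O(1)}$, and the circuit for $F$ is standard. ∎

We can now give the quantitative form of Theorems 5 and 6 of [3].

**Theorem 2:** There is an absolute constant $L_0$, and for all $s,p\ge1$ there are constants $C$ and $N_0$, with the following property. Let $L_0\le L\le N\le W\le N^2$ and $N\ge N_0$. For every $f\in C(I)$ and $\eta>0$, there is a stable feedforward BGNN with at most $N$ hidden neurons, $W$ connections and $L$ hidden layers whose output satisfies

$$\|f-y\|\le C\,\omega_p\Big(f,\ \big[WL\log_2(1+N/L)\big]^{-1/s}\Big)+\eta.$$

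The same holds for a CGNN with a single output neuron.

*Proof:* Apply Lemma 7 to a multiple of $f$, with budgets $N',W',L'$, and rescale the result by an affine gate. The circuit has size at most $C_1N'$, at most $C_1W'$ wires and depth at most $L'+D_0$. Here $C_1\ge1$ depends on $s$ and $p$, and $D_0$ is absolute. Put $L_0=4D_0$ and $N_0=4C_1$, and choose

$$N'=\Big\lfloor\frac N{2C_1}\Big\rfloor,\qquad 
W'=\min\Big\{N'^2,\Big\lfloor\frac W{2C_1}\Big\rfloor\Big\},\qquad 
L'=\min\Big\{N',\Big\lfloor\frac L4\Big\rfloor\Big\}.\tag{12}$$

Then $N'\ge2$ and $1\le L'\le N'\le W'\le N'^2$. Each primed budget is at least a constant fraction of the unprimed one. The function $L\log_2(1+N/L)$ is increasing in both variables and homogeneous of degree one. Hence $M(N',W',L')$ is at least a constant fraction of $M$, and the error of the circuit has the required order.

By Lemmas 2 and 1(b), there is a GNN with output potential $A_O=H+\tilde F$, where $\tilde F$ is arbitrarily close to the polynomial computed by the circuit. It has at most $N/2$ hidden neurons, $W/2+1\le W$ connections and $2(L'+D_0)\le L$ hidden layers. It is stable by Lemma 1.

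For the CGNN, take the clamping constant $-H$. For the BGNN, add an unconnected negative output neuron whose external input gives $q=H/(1+H)$. ∎

### A. Approximation with Bounded Potentials

The offset $H$ in the preceding proof can be very large, in which case the output neuron operates close to saturation. We now show that the offset can be removed when the depth is unrestricted.

A *positive circuit* has two kinds of gate: affine combinations with nonnegative coefficients, and quotients of two earlier gate values. Every gate value must be strictly positive on $I$, and each argument of a gate counts as a wire. Products are available through $gg'=g/(1/g')$. Apart from the weights, these are the subtraction-free circuits studied in [20].

Lemma 1 realizes the first kind of gate exactly. It realizes $g/g'$ as the uniform limit of $g/(b_0+g')$ as $b_0\to0$. By continuity, the output of a positive circuit can be carried with arbitrarily small error by a GNN having one hidden neuron per gate, at most one connection per wire, and $q\le1/2$ at every hidden neuron.

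**Lemma 8:** Let $2\le L=N\le W\le N^2$. Suppose that a standard circuit computes $F$, where $2^{-N}\le F\le O(1)$ on $I$. Then a positive circuit with $O(N)$ gates and $O(W)$ wires computes a function within $2^{-N}$ of $F$.

*Proof:* We begin with an approximate subtraction. Let $g>g'>0$ with $(g-g')/g\ge2^{-k}$. The product formula for a geometric sum gives

$$\frac{g}{\prod_{i<k+l}\big(1+(g'/g)^{2^i}\big)}=\frac{g-g'}{1-(g'/g)^{2^{k+l}}}.\tag{13}$$

By repeated squaring, the left side costs $O(k+l)$ gates and wires. It equals $g-g'$ up to a relative error of at most $2\exp(-2^l)$. We shall use (13) only $O(1)$ times, always with $k,l=O(N)$.

Represent a value $u$ of the standard circuit by a pair of positive values with $u=u^+-u^-$. The *height* of the pair is $\max(1,\|u^+\|,\|u^-\|)$. An input is represented by $(1+x_k,1)$. An affine gate becomes two positive affine gates, by sorting its terms according to sign and adding $1$ to both parts. A product $uv$ is represented by

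$$(u^+v^++u^-v^-,\ \ u^+v^-+u^-v^+).$$

A bank is implemented by forming the successive powers of its argument and then taking affine combinations. These steps are exact, and they increase size and wires by a constant factor. For arguments of height at most $H$, an affine gate gives height at most $2^{O(N)}H$, and a bank of degree $n$ gives height at most $2^{O(N)}(2H)^n$. Two modifications keep the heights under control.

*Large banks.* Before a large bank whose argument satisfies $|u|\le3$, apply (13) to $u^++4$ and $u^-$. This gives a value $g$ close to $u+4$. Continue with the pair $(g,4)$, which has height $O(1)$.

*Orbits.* Since $L=N$, we have $m_0=1$, so each orbit circuit is a chain of copies of $\Phi$. Before an orbit whose starting value satisfies $|\theta|\le3/4$, use (13) to obtain $g$ close to $1+\theta$ and $g'$ close to $1-\theta$. The values $2g/(g+g')$ and $2g'/(g+g')$ are exactly $1+z$ and $1-z$, for a function $z$ close to $\theta$.

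By a theorem of Bernstein (see [21]), a polynomial that is strictly positive on $[-1,1]$ is a nonnegative combination of finitely many products $(1+z)^i(1-z)^j$. This applies to the fixed polynomials $1\pm\Phi$. Hence $O(1)$ positive gates transform $(1+z,1-z)$ exactly into $(1+\Phi(z),1-\Phi(z))$. The orbit thus costs $O(N)$ gates and wires. Its values $z_i$ are represented by the pairs $\big(\frac{1+z_i}2,\frac{1-z_i}2\big)$, of height $1$.

Outside the orbits, every path has a bounded number of gates, and the remaining banks have bounded degree. All heights are therefore $2^{O(N)}$. The differences taken in the two modifications are at least $1/4$, so $k=O(N)$ suffices.

We now check the accuracy, and with it the assumed bounds on $u$ and $\theta$. The pairs represent the values of the standard circuit after $O(1)$ of its arguments have been perturbed by $O(\exp(-2^l))$. All unperturbed values are at most $2^{O(N)}$ in modulus. By properties 2 and 3 of short circuits, and because $\Phi$ is fixed, every gate has Lipschitz constant $2^{O(N)}$ within distance $1$ of its unperturbed arguments. The depth is $O(N)$, so perturbations grow by a factor of at most $2^{O(N^2)}$ as long as they remain below $1$.

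Choose $l=O(N)$ with $2^l$ at least a large constant times $N^2$. By induction along the circuit, every represented value is within $2^{-N-1}$ of the unperturbed one. In particular, $|u|\le3$ and $|\theta|\le3/4$ wherever these bounds were needed.

The final pair has height $2^{O(N)}$, and its difference lies between $2^{-N-1}$ and $O(1)$. One more use of (13) computes this difference within $2^{-N-1}$. ∎

**Theorem 3:** For all $s,p\ge1$ there are constants $C,N_0$ and $c_0>0$ with the following property. Let $N_0\le N\le W\le N^2$, and let $f\in C(I)$ be nonnegative. There is a stable feedforward GNN with positive neurons only, one output neuron, at most $N$ hidden neurons and at most $W$ connections, such that $q\le1/2$ at every hidden neuron and

$$\|f-A_O\|\le C\Big(\omega_p\big(f,(WN)^{-1/s}\big)+2^{-c_0N}\|f\|\Big).$$

For $f$ of arbitrary sign, the same error bound holds for a BGNN and for a CGNN, with $q\le1/2$ at the hidden neurons and with output potentials and clamping constant of size $O(\|f\|)$.

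*Proof:* The case $f=0$ is trivial. A neuron that carries a function also carries its positive multiples, so we may assume that $\|f\|=1$.

Choose $N'$ and $W'$ as in (12), with $C_1$ large enough to cover the constants of Lemma 8. Apply Lemma 7 with $L'=N'$ and $\eta=2^{-N'}$, noting that $M(N',W',N')=W'N'$. Let $F$ be the resulting polynomial, and put $e=\|f-F\|+2^{-N'}$. Then $2^{-N'}\le F+e\le O(1)$, and a standard circuit computes $F+e$.

Apply Lemma 8 to $F+e$. Realize the positive circuit by a GNN with error at most $2^{-N'}$, and attach the output neuron of Lemma 1(b). Then $\|f-A_O\|\le4e$, which is the required bound.

For a general $f$, apply this result to $f+\|f\|$. Then subtract $\|f\|$ by clamping or by a negative output neuron. ∎

### B. Lower Bounds for Feedforward and Recurrent Networks

To show that these rates cannot be improved, we bound the number of sign patterns that networks of a given size can produce. A network *produces* $\sigma\in\{-1,1\}^m$ at the points $X_1,\dots,X_m$ if $\sigma_iy(X_i)>0$ for every $i$. We use two algebraic results.

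- *Warren's theorem* [22]. Given $m\ge P$ nonzero real polynomials of degree at most $d$ in $P$ variables, where $d\ge1$, the set on which none of them vanishes has at most $(8edm/P)^P$ connected components.
- *Perron's theorem* (see [23]). Any $P+1$ nonconstant real polynomials in $P$ variables satisfy a nonzero polynomial relation whose degree is at most the product of their degrees.

**Lemma 9:** Let $1\le L\le N\le W$. Consider stable networks with output (5), at most $N$ hidden neurons and at most $W$ connections. If they produce all $2^m$ patterns at some $m$ points of $I$, then $m=O(WN)$. If the feedforward ones with at most $L$ hidden layers already do so, then $m=O(M)$. The constants depend only on $s$.

*Proof:* Put $\beta=L\log_2(1+N/L)$ in the feedforward case, and $\beta=N$ in the general case. In both cases $\beta\ge\log_2(1+N)$.

The *shape* of a network consists of its set of neurons, its connections, its layers if it has any, and the signs in (5). There are $2^{O(W\log(N+1))}\le2^{O(W\beta)}$ shapes. A network of a given shape is described by the coefficients in (4) at its hidden and output neurons, together with $c$. Adding unused parameters if necessary, we take their number to be $P=2W+2N+5$. We may assume that $m\ge P$.

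For each shape we shall find nonzero polynomials $R_1,\dots,R_m$ in the parameters, of degree $2^{O(\beta)}$, such that the number of patterns produced is at most the number of components of $\{R_1\cdots R_m\ne0\}$. Warren's theorem then gives

$$2^m\le2^{O(W\beta)}(8em/P)^P.$$

Thus $m/P\le O(\beta)+\log_2(8em/P)$, and so $m=O(W\beta)$, as claimed.

*Feedforward networks.* Fix $X_i$, and let layer $l$ contain $N_l$ neurons. By stability, the minimum in (4) can be dropped. Put $e_0=1$ and $e_l=(1+N_l)e_{l-1}$. We claim that the $q_j$ in layers $0,\dots,l$ are rational functions of the parameters with a common positive denominator, and that this denominator and all the numerators have degree at most $e_l-1$.

This is clear for $l=0$. If it holds for $l-1$, each neuron in layer $l$ has $q_j=U_j/V_j$, where $V_j>0$ and both degrees are at most $e_{l-1}$. Multiplying the common denominator by these $N_l$ polynomials $V_j$ proves the claim for $l$.

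By the inequality of arithmetic and geometric means, $e_L\le(1+N/L)^L=2^\beta$. An output neuron has $A_O=U_O/(V_O-U_O)$, with $V_O-U_O>0$ and degrees at most $e_L$. Hence

$$R_i=y(X_i)\prod_O(V_O-U_O)$$

is a polynomial of degree at most $2e_L+1$ with the sign of $y(X_i)$. If some $R_i$ vanishes identically, the shape produces no pattern and can be ignored. Otherwise, different patterns come from different components.

*General networks.* Fix $X_i$ again. Let $q\in\mathbb R^n$, with $n\le N+2$, collect the unknowns at the hidden and output neurons. Split the parameters into $a=(a_j)\in\mathbb R^n$ and the remaining ones, $w\in\mathbb R^{P-n}$. Without the minimum, (4) reads

$$a_j=\Psi_j(q,w):=q_j\Big(b_j+\sum_lb_{lj}q_l\Big)-\sum_la_{lj}q_l,\tag{14}$$

where the values at the input neurons are constants. Define the polynomials

$$Y(q,w)=\Big(c+\sum_O\pm\frac{q_O}{1-q_O}\Big)\prod_O(1-q_O),\qquad 
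\Delta=Y\cdot\det\frac{\partial\Psi}{\partial q}\cdot\prod_{j=1}^nq_j(1-q_j).$$

The degree of $\Delta$ is $O(N)$. It is not the zero polynomial, because $Y$ involves $c$ and the determinant equals $\prod_jb_j$ when all weights vanish.

Apply Perron's theorem to the $P+1$ polynomials $(\Psi,w,\Delta)$ in the $P$ variables $(q,w)$. It gives a nonzero polynomial $\hat R$ of degree at most $3^n\deg\Delta=2^{O(N)}$ with $\hat R(\Psi,w,\Delta)\equiv0$. Since $\Delta\not\equiv0$, we may remove from $\hat R$ any factor that is a power of its last variable. Then $R_i(a,w)=\hat R(a,w,0)$ is a nonzero polynomial. It vanishes whenever (14) has a solution with $\Delta=0$.

Where $R_i\ne0$, every solution of (14) in $[0,1]^n$ therefore lies in the interior, has a nonsingular Jacobian, and has $Y\ne0$. Let $\mathcal S_i$ be the set of parameters with $R_i\ne0$ for which (14) has a solution in $[0,1]^n$ with $Y>0$. This set is open by the implicit function theorem. It is relatively closed in $\{R_i\ne0\}$ by the compactness of $[0,1]^n$. So membership in each $\mathcal S_i$ is constant on each component of $\{R_1\cdots R_m\ne0\}$.

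Now take a stable network that produces $\sigma$. Perturb its parameters slightly, keeping the sign conditions in (4), so that no $R_i$ vanishes. At each $X_i$, the perturbed system (4) has a solution in $[0,1]^n$ by Brouwer's theorem. The unperturbed solution is unique, so by compactness all perturbed solutions approach it as the perturbation tends to zero. For a small perturbation they therefore have all $q_j<1$, solve (14), and satisfy $\sigma_iY>0$. Conversely, every solution of (14) in $[0,1]^n$ solves (4).

Hence the perturbed parameters lie in $\mathcal S_i$ exactly when $\sigma_i=1$. Different patterns thus lead to different components. ∎

For $\alpha>0$ put $p=\lceil\alpha\rceil$. The Hölder ball $\mathcal H^\alpha$ consists of the functions on $I$ whose partial derivatives of order less than $p$ are bounded by $1$, and for which

$$|\partial^\gamma f(X)-\partial^\gamma f(X')|\le|X-X'|^{\alpha-p+1}\qquad\text{whenever }|\gamma|=p-1.$$

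Every $f\in\mathcal H^\alpha$ has $\omega_p(f,h)=O(h^\alpha)$.

**Theorem 4:** For all $s\ge1$ and $\alpha>0$ there is a constant $c_1>0$ such that the following hold for $1\le L\le N\le W$.

(a) Some $f\in\mathcal H^\alpha$ satisfies $\|f-y\|\ge c_1M^{-\alpha/s}$ for every stable feedforward network with output (5) and at most $N$ hidden neurons, $W$ connections and $L$ hidden layers.

(b) Some $f\in\mathcal H^\alpha$ satisfies $\|f-y\|\ge c_1(WN)^{-\alpha/s}$ for every stable network, recurrent or not, with output (5) and at most $N$ hidden neurons and $W$ connections.

*Proof:* For (a), divide $I$ into $k^s$ equal cubes with centers $X_i$. By Lemma 9, we can choose $k=O(M^{1/s})$ so that some pattern $\sigma$ is produced at these points by none of the networks. Fix a smooth function $\varphi$ supported in $(-\frac14,\frac14)^s$ with $\varphi(0)=1$, and put

$$f(X)=c_2k^{-\alpha}\sum_i\sigma_i\,\varphi\big(k(X-X_i)\big).$$

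The supports of the terms are disjoint, so the derivatives of $f$ of order $l\le p$ are $O(c_2k^{l-\alpha})$. Use the bound for $l=p$ at distances below $1/k$, and the bound for $l=p-1$ at larger distances. This shows that $f\in\mathcal H^\alpha$ for a small constant $c_2>0$. A network with $\|f-y\|<c_2k^{-\alpha}$ would produce $\sigma$, which is impossible.

The proof of (b) is the same, with $WN$ in place of $M$. ∎

It remains to put the bounds together. Let $E(N,W,L)=\sup_{f\in\mathcal H^\alpha}\inf\|f-y\|$, where the infimum is over stable feedforward BGNNs with at most $N$ hidden neurons, $W$ connections and $L$ hidden layers. Define $E_{\rm rec}(N,W)$ in the same way, with all stable BGNNs of that size admitted.

**Theorem 5:** Let $s\ge1$, $\alpha>0$ and $L_0\le L\le N\le W\le N^2$. Then

$$E(N,W,L)\asymp\big[WL\log(1+N/L)\big]^{-\alpha/s},$$

$$E_{\rm rec}(N,W)\asymp E(N,W,N)\asymp(WN)^{-\alpha/s},$$

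with constants that depend only on $s$ and $\alpha$. The same holds for the CGNN. The order $(WN)^{-\alpha/s}$ is attained by feedforward networks whose hidden and output neurons have average potentials bounded in terms of $s$ and $\alpha$ alone.

*Proof:* The lower bounds are Theorem 4. For $N\ge N_0$, the upper bounds follow from Theorems 2 and 3 with $p=\lceil\alpha\rceil$, since $2^{-c_0N}=O(N^{-3\alpha/s})$. For $N<N_0$, the output $y=0$ suffices. ∎

Three special cases are worth recording.

- If only the $N$ hidden neurons are counted, the optimal error has order $N^{-3\alpha/s}$.
- If only the $W$ connections are counted, it has order $W^{-2\alpha/s}$.
- For feedforward networks with $N$ hidden neurons and a fixed number $L\ge L_0$ of hidden layers, it has order $(N^2\log N)^{-\alpha/s}$.

For the lower bounds in these cases, note that a network with $N$ hidden neurons has at most $(N+s+2)^2$ connections, and that one with $W$ connections has at most $2W$ hidden neurons that are not isolated. Theorem 4 then applies.

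## IV. CONCLUSIONS

The universality theorems of [3] show that spiked random networks can approximate any continuous function. We have determined, up to constants, how large they must be on Hölder classes. For $L_0\le L\le N\le W\le N^2$, the three resources enter only through $WL\log(1+N/L)$. When the depth is unrestricted, recurrence does not improve the order of the error, and that order can be reached with bounded average potentials.

These results concern steady-state outputs and rates of unlimited precision. They give no bound on the time needed to observe the output, and they do not show that gradient learning finds the networks. We have not optimized $L_0$ or the dependence of the constants on $s$ and $\alpha$. The exact rates for fewer than $L_0$ hidden layers, and for networks whose connections join only adjacent layers, are not determined here.
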